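# Lotteries Can Beat Gaussian Mixed Strategies in Zero-Sum Linear-Quadratic Differential Games with Cheap Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum linear-quadratic differential game (ZSLQDG) with commitment delay $\delta$ and mean-square energy budgets, the stage cost depends on only two moments of each random action. Xu, Xi and He accordingly solve a moment-matching diffusion game and sample Gaussian actions. We ask whether the shape of the sampling law matters, and show that it can decide the order of the gain from randomization. On equispaced grids, and uniformly over bounded control weights, Gaussian strategies and the diffusion surrogate gain at most $\mathcal O(\delta\log\frac1\delta)$ over pure play. For a class of miss-distance games with constant budgets and no running cost, we determine the true value up to this error by one scalar differential equation. The evader's near-optimal randomization is a lottery for a single large kick. In a classical pursuit problem the gain is asymptotic to $1.169\ldots\,\delta^{2/3}$, with the constant given by the first Airy zero. Finally, we construct a game with positive definite weights and state-dependent budgets in which the surrogate, and every Gaussian strategy of the maximizer, fall short of the value by at least $c\,\delta^{2/3}$ whenever the control weights are at most $c\,\delta^{2/3}$.

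## I. Introduction

Mixed strategies in continuous time require a commitment delay: a player draws an action and holds it for a time $\delta$. Xu, Xi and He [1] studied ZSLQDGs in which each draw obeys a state-dependent bound on its second moment. They replace a mixed strategy by its mean and covariance, solve the resulting stochastic differential game (SDG), and return to the original game by Gaussian sampling. Under a capacity condition and a Lipschitz hypothesis on the equilibrium, they obtain errors of order $\delta^{1/2}$.

This procedure treats all laws with the same two moments as interchangeable. We ask whether they are: *can a player gain substantially more by randomizing with a different shape?*

### A. Motivations

In the analytic solution of [1], the maximizer injects variance only where $\delta B_2^\top PB_2-R_2$ has a positive eigenvalue. Here $P$ is the Riccati matrix and $R_2$ is the maximizer's control weight. For bounded $P$, this requires an eigenvalue of $R_2$ of order at most $\delta$. Cheap control is therefore the regime in which to test the method, and estimates must be uniform as the control weights vanish.

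A rough calculation suggests that shape matters there. Suppose an evader can idle for a time $s$ at a loss of order $s^2$. In each of these $n=s/\delta$ steps, a unit mean-square budget allows the amplitude $\sqrt n$ with probability $1/n$. One such kick occurs with probability above $1/2$ and gives a lead of $\sqrt{\delta s}$. Optimizing over $s$ gives a net gain of order $\delta^{2/3}$.

### B. Challenges

Gaussian noise accumulates to size $\delta^{1/2}$ over the horizon, which exceeds $\delta^{2/3}$. To separate the two kinds of randomization, one must show that almost all of this fluctuation is useless, even when the value function has corners. Finding the exact gain also requires an upper bound, with the sharp constant, over all adaptive choices of laws.

### C. Contributions

All results concern equispaced grids.

- **Light tails gain little.** In every ZSLQDG, Gaussian strategies and the surrogate SDG gain $\mathcal O(\delta\log\frac1\delta)$ over pure play. Strategies with bounded $p$-th moments, $p\ge2$, gain $\mathcal O(\delta^{1-1/p})$. No capacity or regularity hypothesis is needed (Theorems 1 and 2).
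- **A lottery equation.** For a class of miss-distance games with constant budgets and no running cost, we give the value and both players' strategies up to $\mathcal O(\delta\log\frac1\delta)$ (Theorem 3). One case is solved in Airy functions (Theorem 5). These games also show that the logarithm and the exponents $1-1/p$ cannot be improved.
- **Moment matching can miss the leading term.** A separation of order at least $\delta^{2/3}$ occurs in a game satisfying Assumptions 1–3 of [1], when the control weights are at most a small multiple of $\delta^{2/3}$ (Theorem 4).

**Table I. Gain of the maximizer over pure play**

| Sampling laws | Every game | Pursuit game of Section V |
|---|---|---|
| Gaussian | $\mathcal O(\delta\log\frac1\delta)$ | $\Theta(\delta\log\frac1\delta)$ |
| All admissible laws | $\mathcal O(\delta^{1/2})$ | $1.169\ldots\,\delta^{2/3}+\mathcal O(\delta\log\frac1\delta)$ |

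### D. Related Works

Values in mixed strategies with vanishing delay are studied in [4], [5], and the diffusion surrogate is developed in [1]–[3]. For deterministic games with separated dynamics and convex velocity sets, Bokanowski and Warin [6] prove a first-order discretization error. Their actions are bounded, so the effect studied here does not arise.

A mean-square budget is a Wasserstein ball around a point mass, which links our problem to scaling limits in distributionally robust control [7], [8]. The closest estimate is due to Gim, Yang and Kim [8, Proposition 4.4]. For bounded Lipschitz costs and a sufficiently large discount rate, they obtain the order $\delta^{1-1/p}$ under a $p$-th moment bound with $1<p\le2$. They show that a bounded law already attains $\delta^{1/2}$, and that rare jumps can prevent convergence when $p=1$. Our bounds pass below $\delta^{1/2}$ because mean and variance draw on one budget.

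Several tools are borrowed. Two-point laws are classical extremizers under moment constraints [9]. Our comparison with a shadow state adapts the extremal shift of Krasovskii and Subbotin [10], and the miss-distance bound uses Lindley's recursion [11]. The zero-effort miss and the solution of the pure miss-distance game are standard in guidance theory [12]. The Airy solution is the one familiar from slow passage through a fold [13].

**Organization.** Section II formulates the problem. Section III bounds the gain from light tails, Section IV constructs lotteries, and Section V solves an example. Full proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|x|_R^2=x^\top Rx$, and $s_+=\max(s,0)$. Constants $C,c>0$ may change from line to line and never depend on $\delta$. All statements are for sufficiently small $\delta$.

## II. Problem Formulation

### A. Dynamics and Cost

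Player 1 minimizes and Player 2 maximizes $J$, where
$$
\dot x=Ax+B_1u+B_2v,\qquad 
J=\mathbb E\Big[\int_{t_0}^T\big(|x|_Q^2+|u|_{R_1}^2-|v|_{R_2}^2\big)dt+|x(T)|_{Q_T}^2\Big].
$$
The four weights are positive semidefinite. Let $t_k=t_0+k\delta$, $t_N=T$ and $x_k=x(t_k)$.

### B. Admissible Mixed Strategy

Fix a matrix $H$ and put $\rho(x)=|Hx|$. On $[t_k,t_{k+1})$ the controls are $u=\rho(x_k)a_k$ and $v=\rho(x_k)b_k$. Given the past states and actions, $a_k$ and $b_k$ are drawn independently, from laws satisfying
$$
\mathbb E|a_k|^2\le1,\qquad \mathbb E|b_k|^2\le1. \tag{1}
$$
Strategies $\alpha,\beta$ are measurable rules for choosing these laws.

Call the game *standard* if $H$ is invertible, all weights are positive definite, and $(A,B_1)$ is stabilizable. After changing coordinates to $Hx$ and rescaling the inputs, these are the games of [1].

**Definition 1 (Tail classes).** A strategy belongs to $\mathcal K_{\mathrm G}$ if all its conditional laws are Gaussian, possibly degenerate. For fixed $p\ge2$ and $\kappa\ge1$, it belongs to $\mathcal K_p$ if all its conditional laws have $p$-th absolute moment at most $\kappa$. The associated rates are
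$$
\epsilon_{\mathrm G}=\delta\log(1/\delta),\qquad \epsilon_p=\delta^{1-1/p}.
$$

Every admissible strategy belongs to $\mathcal K_2$. Both modes of [1, Algorithm 1] produce strategies in $\mathcal K_{\mathrm G}$.

### C. Problems of Interest

Let $F(x,a,b)$ be the next sampled state and $\ell(x,a,b)$ the cost of one interval. Our baseline is the pure value $V=V_0(x_0)$, where
$$
V_N(x)=|x|_{Q_T}^2,\qquad V_k(x)=\max_{|b|\le1}\min_{|a|\le1}\big[\ell(x,a,b)+V_{k+1}(F(x,a,b))\big].
$$
Define $V_k^{\rm mix}$ by the same recursion, taking an expectation and the inf-sup over laws satisfying (1). Put $V^{\rm mix}=V_0^{\rm mix}(x_0)$. The guarantee of a class $\mathcal K$ is
$$V^{\mathcal K}=\sup_{\beta\in\mathcal K}\inf_\alpha J(\alpha,\beta).$$
We compare the gains $V^{\mathcal K}-V$ and $V^{\rm mix}-V$.

## III. Game Value and Light-Tailed Randomization

In this section, constants depend only on the dimensions, the horizon, $p$, $\kappa$, and upper bounds for the norms of the matrices. In particular, they are uniform as $R_1,R_2\to0$.

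### A. Existence of Game Value

Existence of the value for standard games is stated in [1, Theorem 1]. We need the following version.

**Lemma 1 (Basic estimates).**

1. Under all strategies, $\mathbb E|x_k|^2\le C|x_0|^2$.
2. The functions $f=V_k$ and $f=V_k^{\rm mix}$ vanish at $0$ and satisfy
$$|f(x)-f(x')|\le C(|x|+|x'|)\,|x-x'|. \tag{2}$$
3. The mixed game has value $V^{\rm mix}\ge0$, and both players have Markov strategies that are arbitrarily close to optimal.
4. Replacing $R_i$ by $R_i'$ changes $V$ and $V^{\rm mix}$ by at most $C\max_i\|R_i-R_i'\|\,|x_0|^2$.

*Proof.* See Appendix A. ∎

Thus allowing memory does not change the Markov value considered in [1].

### B. The Gain from a Tail Class

**Theorem 1 (Tail bound).** Let $\mathcal K$ be $\mathcal K_{\mathrm G}$ or $\mathcal K_p$, with rate $\epsilon$. There are pure Markov strategies $\alpha^\circ,\beta^\circ$ such that, for all $\alpha,\beta\in\mathcal K$,
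$$
J(\alpha^\circ,\beta)\le V+C\epsilon|x_0|^2,\qquad J(\alpha,\beta^\circ)\ge V-C\epsilon|x_0|^2.
$$
In particular, $|V^{\rm mix}-V|\le C\delta^{1/2}|x_0|^2$.

*Proof.* A player who spends variance $\sigma^2$ gives up at least $\sigma^2/2$ of mean amplitude. A pure shadow player can use that amplitude to catch up with the noise. We measure the remaining lag by a penalty suited to the tail class. Appendix B gives the details. ∎

### C. The Surrogate SDG

In our normalization, the surrogate of [1] is
$$
d\tilde x=\big(A\tilde x+\varrho B_1\Gamma_1+\varrho B_2\Gamma_2\big)dt+\sqrt\delta\,\varrho\,\big(B_1\Lambda_1dW^1+B_2\Lambda_2dW^2\big).
$$
Here $\Sigma_i=\Lambda_i\Lambda_i^\top$ and $|\Gamma_i|^2+\operatorname{tr}\Sigma_i\le1$. Player $i$ pays for control at the rate $\varrho^2(|\Gamma_i|_{R_i}^2+\operatorname{tr}R_i\Sigma_i)$.

In the *sampled* version, $\varrho=\rho(\tilde x(t_k))$ and the moments are held over each interval. In the *delay-free* version, which underlies the Isaacs equation of [1], $\varrho=\rho(\tilde x(t))$ and the moments are progressively measurable. Let $\tilde V$ be the upper or lower value of either version.

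**Theorem 2 (The surrogate is close to pure play).** We have $|\tilde V-V|\le C\epsilon_{\mathrm G}|x_0|^2$.

*Proof.* The strategies that Theorem 1 provides against Gaussian opponents also work against every moment process. See Appendix B, Step 5. ∎

## IV. Near-Optimal Lotteries

From now on, constants may depend on the fixed data of the example considered.

### A. The Lottery Equation

Let $g$ be a polynomial that is nonnegative on $[0,T]$. The *miss-distance game* $\mathbf G_g$ has unit budgets and
$$
\dot z=v-g(t)u,\qquad z(0)=z_0,\qquad J=\mathbb E|z(T)|^2,
$$
where $z,u,v$ lie in a Euclidean space of any dimension.

This is an instance of Section II. Write $g(t)=\sum_{j=0}^r\mathsf g_j(T-t)^j/j!$ and take the state $(\chi,y_0,\dots,y_r)$, with $\dot\chi=0$, $\chi(0)=1$, $\rho=|\chi|$ and
$$
\dot y_0=y_1-\mathsf g_0u+v,\qquad \dot y_j=y_{j+1}-\mathsf g_ju\quad(1\le j\le r),\qquad y_{r+1}=0.
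$$
The terminal cost is $|y_0|^2$, and $z=\sum_j(T-t)^jy_j/j!$ is the zero-effort miss.

Define
$$m(t)=\int_t^T(1-g(s))\,ds,\qquad M=\max_{[0,T]}m.$$
Thus $m(t)$ is the distance the evader gains by running from time $t$ on. The *lottery equation* is
$$
\dot w(t)=-\frac{\delta}{4\,(w(t)-m(t))},\qquad w(T)=\delta. \tag{3}
$$
It has a unique solution on $[0,T]$, and $w-m\ge\delta/4$ (Appendix C).

### B. Synthesis of Near-Optimal Strategies

Let $g_k$ be the average of $g$ over $[t_k,t_{k+1}]$. Let $e_k=z_k/|z_k|$, or a fixed unit vector if $z_k=0$. To *run from step $k$* means to play this same $e_k$ at all remaining steps.

> **Algorithm 1 (Lottery strategy).**
>
> *Offline.* Solve (3). Set $\lambda=\dfrac{\delta}{4(w-m)^2}$ and $p_k=1-\exp\big(-\int_{t_k}^{t_{k+1}}\lambda\,dt\big)$.
>
> *Pursuer.* Choose $a_k$ in the unit ball to minimize $|z_k-\delta g_ka_k|$.
>
> *Evader.* If $|z_0|+m(0)\ge w(0)$, run from step $0$. Otherwise wait. While waiting, play $0$ with probability $1-p_k$. With probability $p_k$, play the kick $e_k/\sqrt{p_k}$ and then play this $e_k$ at every later step.

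**Theorem 3 (Value of miss-distance games).** In $\mathbf G_g$,
$$
\begin{aligned}
V&=\max\{M,\ |z_0|+m(0)\}^2+\mathcal O(\delta),\\
V^{\rm mix}&=\max\{w(0),\ |z_0|+m(0)\}^2+\mathcal O(\epsilon_{\mathrm G}).
\end{aligned}
$$
Both strategies of Algorithm 1 are $\mathcal O(\epsilon_{\mathrm G})$-optimal against all admissible opponents.

*Proof.* Integrating (3) over each interval gives the evader's guarantee. For the pursuer, we dominate the miss by a reflected random walk and construct a supermartingale with a logarithmic profile. Appendix C gives the details. ∎

Equation (3) has a direct interpretation. The budget buys a jump of length $j$ at rate $\delta/j^2$, and the jump replaces the waiting value $w$ by $m+j$. The maximum of $\delta(m+j-w)/j^2$ is $\delta/(4(w-m))$, attained at $j=2(w-m)$.

**Proposition 1 (Sharpness of the exponents).** Let $r$ be odd, $g(t)=1+(1-t)^r$, $T=2$ and $z_0=0$. For every $p\ge2$,
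$$
V^{\mathcal K_p}-V\ge c\,\delta^{\frac{(r+1)(p-1)}{(r+1)p-1}}.
$$
Letting $r\to\infty$ shows that no exponent larger than $1-1/p$ is valid for all games of Section II.

*Proof.* See Appendix D. ∎

### C. Failure of Moment Matching in a Standard Game

The games $\mathbf G_g$ have singular weights and constant budgets. The separation persists without these degeneracies. Take $x=(\chi,y)$ with $y=(y_1,y_2)$, $x_0=(1,0,0)$, $T=1$, and
$$
\begin{gathered}
\dot\chi=-\eta\chi,\qquad \dot y_1=y_2-\tfrac12u+v,\qquad \dot y_2=-u,\\
\rho(x)^2=\chi^2+\eta|y|^2,\qquad Q=\eta I,\qquad |x|_{Q_T}^2=y_1^2+\eta|x|^2.
\end{gathered}\tag{4}
$$
This game is standard whenever $\eta,R_1,R_2>0$.

**Theorem 4 (Separation).** There are $\eta>0$, $t_0\in(0,1)$ and $c>0$, independent of $\delta$, such that the following holds in (4). For all small $\delta$ and all $0<R_1,R_2\le c\,\delta^{2/3}$,
$$
V^{\rm mix}\ \ge\ \max\{V,\ \tilde V,\ V^{\mathcal K_{\mathrm G}}\}+c\,\delta^{2/3}.
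$$
For fixed $p>3$ and $\kappa$, also $V^{\rm mix}\ge V^{\mathcal K_p}+c\,\delta^{2/3}$ for small $\delta$.

*Proof.* We choose $t_0$ so that idling is free to first order, while the two escape directions still create a corner. A lottery exploits this corner, and Theorems 1 and 2 bound the other quantities. Appendix E gives the details. ∎

**Remark 1.** The range of weights includes $R_i\asymp\delta$, the scale at which the analytic law of [1] injects variance. Theorem 4 is consistent with the $\mathcal O(\delta^{1/2})$ bounds of [1]. It shows that those bounds can exceed the gain captured by the method, and that the captured fraction of the true gain can tend to zero. To capture a fixed fraction in (4), the maximizer needs laws whose fourth moments diverge as $\delta\to0$.

## V. A Pursuit-Evasion Example

Consider a pursuer $\ddot x_p=u$ and an evader $\dot x_e=v$, with unit budgets and payoff $\mathbb E|x_e(T)-x_p(T)|^2$. With $z=x_e-x_p-(T-t)\dot x_p$, this is $\mathbf G_g$ for $g(t)=T-t$. Let $-\mathsf a=-2.338\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$.

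**Theorem 5 (Airy law).** If $T>1$ and $|z_0|\le(T-1)^2/2$, then
$$
V=\tfrac14+\mathcal O(\delta),\qquad 
V^{\mathcal K_{\mathrm G}}=\tfrac14+\Theta\big(\delta\log\tfrac1\delta\big),\qquad
V^{\rm mix}=\tfrac14+\frac{\mathsf a}{2}\,\delta^{2/3}+\mathcal O\big(\delta\log\tfrac1\delta\big).
$$

*Proof.* Here $m$ is a parabola, and (3) becomes a Riccati equation when $t$ is regarded as a function of $w$. See Appendix D. ∎

A pure evader gains the most by starting to run at time $T-1$. Within a time of order $\delta^{1/3}$ of that instant, Algorithm 1 prescribes kicks of amplitude of order $\delta^{-1/3}$. A hard actuator limit would exclude them, so the choice between a hard limit and a mean-square budget changes the leading correction to the value.

## VI. Conclusions

Under cheap control, two moments need not determine what randomization is worth. Gaussian sampling and the diffusion surrogate gain at most order $\delta\log\frac1\delta$ over pure play, whereas a single rare kick can gain order $\delta^{2/3}$ or more. For the games $\mathbf G_g$, the lottery equation identifies the gain up to $\mathcal O(\delta\log\frac1\delta)$.

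We do not claim a separation of orders when positive definite control weights are held fixed as $\delta\to0$. An analogue of (3) for general corners of the value function remains to be found.

## Appendix A. Proof of Lemma 1

Put $\zeta=1+|a|+|b|$. Variation of constants gives
$$
\begin{aligned}
F(x,a,b)&=x+\delta\big(Ax+\rho(x)(B_1a+B_2b)\big)+\mathcal O(\delta^2\zeta|x|),\\
\ell(x,a,b)&=\delta\big(|x|_Q^2+\rho(x)^2(|a|_{R_1}^2-|b|_{R_2}^2)\big)+\mathcal O(\delta^2\zeta^2|x|^2).
\end{aligned}\tag{5}
$$
It also shows that $F(\cdot,a,b)$ is $(1+C\delta\zeta)$-Lipschitz, and that $\ell(\cdot,a,b)$ satisfies (2) with constant $C\delta\zeta^2$. Both vanish at $x=0$. Since $\mathbb E\zeta^2\le9$, part 1 follows, and it implies part 4. One backward step changes a constant $L$ in (2) to at most $(1+C\delta)L+C\delta$, which proves part 2.

Playing $b=0$ shows that $V_k^{\rm mix}\ge0$. For a fixed law of $b$, the expected stage payoff is therefore continuous and bounded below in $a$. Its integral is weakly lower semicontinuous in the law of $a$, and the laws satisfying (1) form a weakly compact convex set.

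Fan's theorem [14] gives the minimax equality for a real function that is affine in each variable on a product of convex sets, provided the minimizer's set is compact and the function is lower semicontinuous on it. Hence each stage game has a value.

The expected stage payoff is locally Lipschitz in $x$, uniformly in both laws. Nearly optimal laws can thus be chosen constant on the cells of a countable Borel partition. Backward induction proves part 3. ∎

## Appendix B. Proofs of Theorems 1 and 2

We construct $\alpha^\circ$ without using the signs of $Q$ and $Q_T$. Exchanging the players and negating the cost then gives $\beta^\circ$, because the pure min-max value is at least $V$. After a rotation of $b$, we may assume that $R_2$ is diagonal.

**Step 1: The penalty.** Let $f(s)=|s|^p$ for $\mathcal K_p$ and $f(s)=2\cosh s$ for $\mathcal K_{\mathrm G}$. For $q$ in the action space of Player 2, set
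$$\phi(q)=\epsilon\sum_j\big(1+\delta f(q_j/\delta)\big).$$
In the first case $\delta f(q_j/\delta)=(|q_j|/\epsilon)^p$. In the second, $\delta f(q_j/\delta)\ge e^{(|q_j|-\epsilon)/\delta}$. Since $\epsilon\ge\delta$, both cases give $\phi(q)\ge|q|$ and $\phi(0)\le C\epsilon$.

Suppose that $\phi(q)\le2\phi(0)$ and that $b$ has a law in the class. With $\sigma_j^2=\operatorname{Var}b_j$ and $\operatorname{sgn}0=1$, put
$$
\hat b_j=\mathbb Eb_j+\tfrac12\sigma_j^2\operatorname{sgn}q_j,\qquad \xi=b-\hat b,\qquad q'=q+\delta\xi,\qquad \zeta=1+|b|.
$$
As $\mathbb Eb_j^2\le1$, we have $(\mathbb Eb_j^2)^{1/2}-|\mathbb Eb_j|\ge\sigma_j^2/2$. Thus $\hat b_j^2\le\mathbb Eb_j^2$, and
$$
|\hat b|\le1,\qquad |\hat b|_{R_2}^2\le\mathbb E|b|_{R_2}^2. \tag{6}
$$
We claim that
$$
\mathbb E\phi(q')\le\phi(q)+C\delta\epsilon,\qquad 
\mathbb E\big[\zeta\,\phi(q')\,\mathbb I_{\{\delta\zeta\le1/2\}}\big]\le C\epsilon. \tag{7}
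$$

For the first inequality it suffices to prove $\mathbb Ef(s+\xi_j)\le f(s)+C$ at $s=q_j/\delta$. By symmetry let $s\ge0$. Then $\mathbb E\xi_j=-\sigma_j^2/2$ and $\mathbb E\xi_j^2\le2\sigma_j^2$. For $\mathcal K_p$, Taylor's formula and $\mathbb E|\xi_j|^p\le C$ give
$$
\mathbb E|s+\xi_j|^p\le s^p+\sigma_j^2\big(Cs^{p-2}-\tfrac p2s^{p-1}\big)+C\le s^p+C.
$$
For $\mathcal K_{\mathrm G}$, the bound follows from the first two of the estimates
$$
\mathbb Ee^{\xi_j}=1,\qquad \mathbb Ee^{-\xi_j}\le e,\qquad \mathbb Ee^{2|\xi_j|}\le C. \tag{8}
$$

For the second inequality in (7), note that $\delta f(q_j/\delta)\le C$. For $\mathcal K_p$ this gives $\phi(q')\le C\epsilon(1+\delta\zeta^p)$, and $\delta\zeta^{p+1}\le\zeta^p$ on the event in question. For $\mathcal K_{\mathrm G}$ it gives $\phi(q')\le C\epsilon\sum_je^{|\xi_j|}$, and we apply Cauchy–Schwarz with (8).

**Step 2: The strategy.** Define the shadow state
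$$y(x,a,q)=x+\rho(x)(\delta B_1a-B_2q)$$
and the function
$$
\Phi_k(x)=\min_{|a|\le1,\ |q|\le1}\Big\{V_k(y(x,a,q))+\delta\rho(x)^2|a|_{R_1}^2+K|x|^2\phi(q)\Big\}.
$$
By (2), we can fix $K$ so that replacing $q$ by $0$ changes the first term by at most $\frac K2|x|^2|q|$. For $x\ne0$, a minimizer then satisfies $\phi(q)\le\phi(0)+|q|/2$. Therefore
$$\phi(q)\le2\phi(0),\qquad |q|\le C\epsilon\le\tfrac12.$$
The minimum may be restricted to such $q$, so $\Phi_k$ satisfies (2). Also
$$
\Phi_0(x)\le V_0(x)+C\epsilon|x|^2,\qquad \Phi_N(x)\ge|x|_{Q_T}^2-C\epsilon|x|^2. \tag{9}
$$
The objective is continuous and the constraint set is compact, so there is a Borel choice of minimizer $(a,q)$. We take $(0,0)$ at $x=0$. The strategy $\alpha^\circ$ plays $a$.

**Step 3: A deterministic inequality.** Fix $x$ and its minimizer $(a,q)$. Write $\rho=\rho(x)$ and $y=y(x,a,q)$. Take any $b$ and any $|\hat b|\le1$, and put $x'=F(x,a,b)$, $q'=q+\delta(b-\hat b)$ and $\zeta=1+|b|$. We show that
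$$
\begin{aligned}
\ell(x,a,b)+\Phi_{k+1}(x')-\Phi_k(x)\le{}&\delta\rho^2\big(|\hat b|_{R_2}^2-|b|_{R_2}^2\big)+K|x|^2\big(\phi(q')-\phi(q)\big)\\
&+C\delta|x|^2\big(\epsilon\zeta^2+\zeta\phi(q')\mathbb I_{\{\delta\zeta\le1/2\}}\big).
\end{aligned}\tag{10}
$$

Suppose first that $\delta\zeta>1/2$. Each of $\ell+\delta\rho^2|b|_{R_2}^2$, $\Phi_{k+1}(x')$, $\Phi_k(x)$ and $K|x|^2\phi(q)$ is then $\mathcal O(\delta^2\zeta^2|x|^2)$. Since $\delta\le\epsilon$, (10) follows.

Now let $\delta\zeta\le1/2$. Then $|q'|\le1$, $|x'-x|\le C\delta\zeta|x|$ and $|y-x|\le C\epsilon|x|$. By the definition of $V_k$, some $|\hat a|\le1$ satisfies
$$\ell(y,\hat a,\hat b)+V_{k+1}(F(y,\hat a,\hat b))\le V_k(y).$$
Using (5) and $|q'|\le C\epsilon\zeta$, we obtain
$$
\begin{aligned}
y(x',\hat a,q')&=y+\delta(Ax+\rho B_1\hat a+\rho B_2\hat b)+\mathcal O(\delta\epsilon\zeta^2|x|)\\
&=F(y,\hat a,\hat b)+\mathcal O(\delta\epsilon\zeta^2|x|).
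\end{aligned}
$$
Insert $(\hat a,q')$ into the minimum defining $\Phi_{k+1}(x')$. By (2),
$$
\Phi_{k+1}(x')\le V_k(y)-\ell(y,\hat a,\hat b)+\delta\rho^2|\hat a|_{R_1}^2+K(1+C\delta\zeta)|x|^2\phi(q')+C\delta\epsilon\zeta^2|x|^2.
$$
Moreover, (5) gives
$$
\ell(x,a,b)-\ell(y,\hat a,\hat b)=\delta\rho^2\big(|a|_{R_1}^2-|\hat a|_{R_1}^2+|\hat b|_{R_2}^2-|b|_{R_2}^2\big)+\mathcal O(\delta\epsilon\zeta^2|x|^2).
$$
Combining the last two displays proves (10).

**Step 4: Summation.** Condition on the past and choose $\hat b$ as in Step 1. This choice is used only in the analysis, so Player 1 need not know the opponent's law. By (6), (7) and (10),
$$
\mathbb E\big[\ell(x_k,a_k,b_k)+\Phi_{k+1}(x_{k+1})\mid\text{past}\big]\le\Phi_k(x_k)+C\delta\epsilon|x_k|^2. \tag{11}
$$
Summing over $k$ and using (9) and Lemma 1 proves Theorem 1.

**Step 5: The surrogate.** Use the penalty for $\mathcal K_{\mathrm G}$. Condition on the past at $t_k$, and let $(a,q)$ be the minimizer at $x=\tilde x(t_k)$. Player 1 uses $\Gamma_1=a$ and $\Lambda_1=0$. For any moment process of Player 2, define
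$$
b=\frac1\delta\int_{t_k}^{t_{k+1}}\!\big(\Gamma_2\,dt+\sqrt\delta\,\Lambda_2\,dW^2\big),\qquad 
\hat b_j=\frac1\delta\int_{t_k}^{t_{k+1}}\!\big(\Gamma_{2,j}+\tfrac12\Sigma_{2,jj}\operatorname{sgn}q_j\big)dt.
$$
The argument for (6) and Jensen's inequality give, on every sample path,
$$
|\hat b|\le1,\qquad \delta|\hat b|_{R_2}^2\le\int_{t_k}^{t_{k+1}}\big(|\Gamma_2|_{R_2}^2+\operatorname{tr}R_2\Sigma_2\big)dt.
$$
For $q_j\ge0$, we have $b_j-\hat b_j=\mathcal M-\frac12\langle\mathcal M\rangle$ at time $t_{k+1}$, for a continuous martingale $\mathcal M$ starting at zero with $\langle\mathcal M\rangle\le1$. Its exponential martingales give (8). The case $q_j<0$ is symmetric, so (7) holds.

In either version of the surrogate, Itô's isometry and Grönwall's inequality give
$$
\|\tilde x(t)-x\|_{L^2}\le C\delta|x|\quad(t_k\le t\le t_{k+1}),\qquad 
\|\tilde x(t_{k+1})-F(x,a,b)\|_{L^2}\le C\delta^2|x|.
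$$
The expected surrogate cost of the interval is therefore at most
$$\mathbb E\big[\ell(x,a,b)+\delta\rho^2(|b|_{R_2}^2-|\hat b|_{R_2}^2)\big]+C\delta^2|x|^2.$$
Inequality (10) is deterministic, so it applies to the random $\hat b$. Together with (2) for $\Phi_{k+1}$, it gives (11) for the surrogate. The first $L^2$ estimate also gives $\mathbb E|\tilde x(t_k)|^2\le C|x_0|^2$. Summation and exchange of the players prove Theorem 2. ∎

## Appendix C. Proof of Theorem 3

Put $\bar g=\max_{[0,T]}g$, $h=w-m$, $m_k=m(t_k)$ and $w_k=w(t_k)$. In reversed time, $h$ starts at $\delta$ and has derivative $\delta/(4h)-1+g$. Hence $h\ge\delta/4$, the solution exists on $[0,T]$, and $0\le-\dot w\le1$. Moreover,
$$
h(t)\le h(t_{k+1})+\bar g\delta\qquad(t_k\le t\le t_{k+1}). \tag{12}
$$
The sampled system satisfies $z_{k+1}=z_k+\delta b_k-\delta g_ka_k$ and $m_{k+1}=m_k-\delta+\delta g_k$.

**Step 1: The evader's guarantee.** Suppose the evader plays $se_k$ at step $k$ and $e_k$ afterwards. The conditional means of the pursuer's actions have norm at most one, and $a_k$ is conditionally independent of $b_k$. Projecting on $e_k$ gives
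$$
\mathbb E\big[|z_N|\bigm|\text{past},\ b_k=se_k\big]\ge|z_k|+m_k+\delta(s-1). \tag{13}
$$
In particular, running at once guarantees $\mathbb E|z_N|\ge|z_0|+m(0)$.

For the lottery, put $I(t)=\int_{t_k}^t\lambda$. Equation (3) reads $\dot w=-\lambda h$, so
$$-\frac d{dt}\big(we^{-I}\big)=e^{-I}\big(\lambda m+\sqrt{\delta\lambda}\big).$$
Over one interval, $\int\lambda e^{-I}=p_k$, and Cauchy–Schwarz gives $\int\sqrt\lambda\,e^{-I}\le\sqrt{p_k\delta}$. Thus
$$
w_k\le(1-p_k)w_{k+1}+p_k\big(m_k+\delta/\sqrt{p_k}+C\delta\big).
$$
By (13) and backward induction, an evader who is still waiting at step $k$ secures $\mathbb E|z_N|\ge w_k-(C+1)\delta$. Jensen's inequality now gives the required lower bound on $J$, with error $\mathcal O(\delta)$.

**Step 2: A reflected walk.** Under the pursuer's strategy,
$$|z_{k+1}|\le(|z_k|-\delta g_k)_++\delta|b_k|.$$
Put $\xi_k=|b_k|-1\ge-1$ and
$$X_0=|z_0|+m_0,\qquad X_{k+1}=\max\{X_k+\delta\xi_k,\ m_{k+1}\}.$$
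Induction gives $X_k\ge m_k$ and $|z_k|+m_k\le X_k+\bar g\delta$. In particular, $|z_N|\le X_N+\bar g\delta$.

In pure play $\xi_k\le0$, so $X_N\le\max\{X_0,M\}$. Conversely, the evader can run at once, or from the grid point nearest a maximizer of $m$. This proves the formula for $V$.

**Step 3: Two scalar inequalities.** Let $\psi(s)=s$ for $s\ge0$ and $\psi(s)=-\log(1-s)$ for $s\le0$. This function is convex and $0<\psi'\le1$. Since $1/\psi'$ is $1$-Lipschitz, $|\psi'(s+\xi)-\psi'(s)|\le\psi'(s)|\xi|$. Hence
$$
\psi(s+\xi)\le\psi(s)+\psi'(s)\big(\xi+\xi^2/2\big). \tag{14}
$$
Next, if $r>L\ge4\log(1+r)$ and $\xi\ge0$, then
$$
\psi(\xi-r)-\psi(-r)\le\frac{(1+\xi)^2}{4(r-L)}. \tag{15}
$$
There are three cases.

- If $\xi\le L$, the left side is at most $\xi/(r-L)$, and $4\xi\le(1+\xi)^2$.
- If $L\le\xi\le r$, convexity bounds it by $(\xi/r)\log(1+r)\le\xi^2/(4r)$.
- If $\xi\ge r$, it equals $\xi-r+\log(1+r)\le\xi-(r-L)\le\xi^2/(4(r-L))$.

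**Step 4: A supermartingale.** Set
$$
L=8\log(1/\delta),\qquad \omega_k=w_k+\delta(L+\bar g+2),\qquad U(\omega,X)=\omega+\delta\,\psi\Big(\frac{X-\omega}\delta\Big).
$$
The function $U$ is convex, nondecreasing in both variables and $1$-Lipschitz in $X$. It satisfies $X\le U\le\max\{\omega,X\}$.

Let $\bar X=\max\{X_k,m_{k+1}\}$. Since $X_k\ge m_k$ and $\omega_k\ge\omega_{k+1}>m_{k+1}$,
$$
U(\omega_k,\bar X)-U(\omega_k,X_k)\le\vartheta_k:=\mathbb I_{\{m_{k+1}>m_k\}}\,\delta\log\frac{\delta+\omega_k-m_k}{\delta+\omega_{k+1}-m_{k+1}}. \tag{16}
$$
The difference $m_{k+1}-m_k$ is a polynomial in $t_k$ of degree at most $\deg g$. The indices where it is positive therefore form at most $\deg g+1$ blocks. The logarithms telescope on each block, so $\sum_k\vartheta_k\le C\epsilon_{\mathrm G}$.

We claim that
$$
\mathbb E\big[U(\omega_{k+1},X_{k+1})\mid\text{past}\big]\le U(\omega_k,\bar X). \tag{17}
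$$
Put $n=(\omega_{k+1}-m_{k+1})/\delta$ and $s=(\bar X-\omega_{k+1})/\delta\ge-n$. Then
$$U(\omega_{k+1},X_{k+1})\le\omega_{k+1}+\delta\,\psi(\max\{s+\xi_k,-n\}).$$

If $s\ge1-n$, the maximum equals $s+\xi_k$. The quantity $\xi_k+\xi_k^2/2=(|b_k|^2-1)/2$ has nonpositive conditional mean. So (14) and $\omega_{k+1}\le\omega_k$ give (17).

Otherwise $r=-s\in(n-1,n]$, and the maximum is at most $s+(\xi_k)_+$. Here $L+1<r\le C/\delta$, so (15) applies for small $\delta$. It bounds the left side of (17) by
$$U(\omega_{k+1},\bar X)+\frac{\delta}{4(r-L)}.$$
By (12), $h\le\delta(n-L-2)\le\delta(r-L-1)$ on the interval. Equation (3) then gives $\omega_k-\omega_{k+1}\ge\delta/(4(r-L-1))$. By convexity in $\omega$,
$$
U(\omega_k,\bar X)-U(\omega_{k+1},\bar X)\ge\frac r{1+r}\cdot\frac{\delta}{4(r-L-1)}\ge\frac{\delta}{4(r-L)}.
$$
This proves (17).

**Step 5: The quadratic payoff.** By (16) and (17), $S_k=U(\omega_k,X_k)+\sum_{j\ge k}\vartheta_j$ is a supermartingale. Given the past, $S_{k+1}$ is a $\delta$-Lipschitz function of $|b_k|$, so its conditional variance is at most $\delta^2$. The function $s\mapsto s_+^2$ is nondecreasing and has a $2$-Lipschitz derivative. Consequently,
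$$\mathbb E(S_N)_+^2\le(S_0)_+^2+N\delta^2.$$
Finally, $0\le X_N\le S_N$ and $S_0\le\max\{w(0),X_0\}+C\epsilon_{\mathrm G}$. With Step 2, this gives $J\le\max\{w(0),X_0\}^2+C\epsilon_{\mathrm G}$ against every evader. ∎

## Appendix D. Proofs of Proposition 1 and Theorem 5

**Proposition 1.** Here $m(t)=M-(t-1)^{r+1}/(r+1)$ with $M=1/(r+1)$. The evader idles until the first grid point after $t=1$. In each of the next $n$ steps he plays $n^{1/p}e_k$ with probability $1/n$, and $0$ otherwise. After the first kick he keeps its direction at unit amplitude. If no kick occurs, he runs from the end of the window.

This strategy belongs to $\mathcal K_p$, and a kick occurs with probability at least $1/2$. By (13),
$$\mathbb E|z_N|\ge M+\tfrac12\delta n^{1/p}-C(n\delta)^{r+1}-\delta.$$
Choose $n=\lceil\theta\,\delta^{-rp/((r+1)p-1)}\rceil$ with $\theta>0$ small. The gain and the main loss then have the stated power of $\delta$, with coefficients proportional to $\theta^{1/p}$ and $\theta^{r+1}$. Jensen's inequality and $V=M^2+\mathcal O(\delta)$ finish the proof. ∎

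**Theorem 5: The mixed value.** Put $t_*=T-1$. Then $m(t)=\frac12-\frac12(t-t_*)^2$ and $|z_0|+m(0)\le M=\frac12$. Theorem 3 gives the formula for $V$.

For $s>-\mathsf a$, let $\theta(s)=-\operatorname{Ai}'(s)/\operatorname{Ai}(s)$. The Airy equation gives
$$
\theta'(s)=\theta(s)^2-s=\operatorname{Ai}(s)^{-2}\int_s^\infty\operatorname{Ai}^2>0.
$$
The function $\theta$ has a simple pole at $-\mathsf a$, and the standard expansion of $\operatorname{Ai}$ gives $\theta(s)=\sqrt s+\mathcal O(1/s)$ as $s\to\infty$. So $\theta$ increases from $-\infty$ to $+\infty$. Define $\bar w(t)$ parametrically by
$$t=t_*+\delta^{1/3}\theta(s),\qquad \bar w=\tfrac12-\tfrac12\delta^{2/3}s.$$
Then $\bar w-m=\frac12\delta^{2/3}\theta'(s)>0$, and differentiation shows that $\bar w$ solves the differential equation in (3).

At $t=T$ we have $\theta=\delta^{-1/3}$ and $\theta^2-s=\mathcal O(1/\theta)$, so $\bar w(T)=\mathcal O(\delta)$. At $t=0$ we have $\theta=-t_*\delta^{-1/3}$, so $s=-\mathsf a+\mathcal O(\delta^{1/3})$. The distance between two solutions does not increase in reversed time, because $\delta/(4(w-m))$ decreases in $w$. Therefore
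$$w(0)=\bar w(0)+\mathcal O(\delta)=\tfrac12+\tfrac{\mathsf a}2\delta^{2/3}+\mathcal O(\delta).$$
Theorem 3 now gives $V^{\rm mix}$.

**Theorem 5: The Gaussian guarantee.** The upper bound is Theorem 1. For the lower bound, the evader idles until the first grid point after $t_*$ and then uses a window of $n=\lfloor\delta^{-1/2}\rfloor$ steps. In this window $m\ge\frac12-C\delta$. He plays $b_k=\gamma_ke_k$ with $\gamma_k$ standard normal, so that
$$|z_{k+1}|\ge|z_k|+\delta(\gamma_k-\bar g|a_k|).$$
Given the past, $|a_k|\le2$ with probability at least $3/4$, independently of $\gamma_k$. Thus $|z_{k+1}|\ge|z_k|+\delta$ with conditional probability at least some constant $p_*\in(0,1)$.

Let $j=\lfloor\log(1/\delta)/(4\log(1/p_*))\rfloor$. The evader runs as soon as $|z_k|\ge j\delta$ within the window, or else at its end. Each block of $j$ steps reaches this level with conditional probability at least $p_*^j\ge\delta^{1/4}$. Since $\lfloor n/j\rfloor\delta^{1/4}\to\infty$, the level is reached with probability at least $1/2$. By (13),
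$$\mathbb E|z_N|\ge\tfrac12+\tfrac12j\delta-C\delta.$$
Jensen's inequality completes the proof. ∎

## Appendix E. Proof of Theorem 4

We first prove $V^{\rm mix}\ge V+c\,\delta^{2/3}$ when $R_1=R_2=0$. Put
$$
g(t)=\tfrac32-t,\qquad m(t)=\tfrac18-\tfrac12\big(t-\tfrac12\big)^2,\qquad z=y_1+(1-t)y_2,\qquad Z=z+m(t)\chi.
$$
Then $\dot z=v-gu$ and $\dot m=g-1$. Below, $o(1)$ refers to $\eta\to0$. The parameter $\eta$ is fixed before $\delta\to0$.

**Step 1: Choice of the initial time.** Let $Y(t,x)$ be the cost from $(t,x)$ along $\dot x=Ax+\rho(x)(B_1+B_2)$. For $\chi>0$ it is smooth in $(t,x,\eta)$, up to and including $\eta=0$, where $Y=Z^2$. Set
$$\sigma_1=-\rho B_1^\top\nabla Y,\qquad \sigma_2=\rho B_2^\top\nabla Y.$$
The transport equation for $Y$ gives
$$
\partial_tY+\nabla Y\cdot(Ax+\rho B_1a+\rho B_2b)+|x|_Q^2=\sigma_1(1-a)-\sigma_2(1-b). \tag{18}
$$
Consider the compact set
$$\mathcal R=\big\{(t,x):\ \tfrac14\le t\le1,\ \tfrac12\le\chi\le1,\ |y|\le10,\ Z\ge\tfrac1{32}\big\}.$$
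As $\eta\to0$, we have on $\mathcal R$, in the $C^1$ norm,
$$
\frac{\sigma_1}{2\chi Z}\to g(t),\qquad \Delta:=\frac{\sigma_2-\sigma_1}{2\chi Z}\to t-\tfrac12.
$$
For small $\eta$ it follows that $\sigma_1\ge0$ on $\mathcal R$, and that $\Delta$ increases along every trajectory in $\mathcal R$ with $|a|,|b|\le1$. By the intermediate value theorem, choose $t_0=\frac12+o(1)$ with $\Delta(t_0,x_0)=0$. Put $Y_0=Y(t_0,x_0)=\frac1{64}+o(1)$.

**Step 2: The pure value.** In the recursion defining $V$, Player 1 may choose $a_k=b_k$. By Grönwall's inequality, the resulting path is within $\mathcal O(\delta)$ of a solution of
$$\dot x=Ax+\rho(x)(B_1+B_2)\,b(t),\qquad |b(t)|\le1.$$
We show that every such solution costs at most $Y_0$.

For small $\eta$ it satisfies $|y|\le10$, and both $\rho$ and $\chi$ equal $1+\mathcal O(\eta)$. Hence
$$\dot Z=\big(t-\tfrac12\big)(b-1)+\mathcal O(\eta)\le o(1).$$
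By the symmetry $(y,b)\mapsto(-y,-b)$, assume $y_1(1)\ge0$. If $y_1(1)\le\frac1{16}$, the cost is at most $\frac1{256}+o(1)<Y_0$. Otherwise $Z(1)>\frac1{16}$, so the whole path lies in $\mathcal R$. Then $\Delta\ge0$ along it, and (18) with $a=b$ bounds the cost by $Y_0$. Thus
$$V\le Y_0+C\delta. \tag{19}$$

**Step 3: Running against a mixed pursuer.** Let $\chi(t)=e^{-\eta(t-t_0)}$. We claim that, for $t_0\le t_k\le\frac58$ and $|y|\le\frac1{100}$,
$$
V_k^{\rm mix}(\chi(t_k),y)\ge\max_\pm Y(t_k,\chi(t_k),\pm y)-C\delta. \tag{20}
$$
By symmetry it suffices to treat the plus sign. Initially $Z\ge\frac1{10}$. Let Player 2 play $b=1$, and let $\tau$ be the first index with $(t_\tau,x_\tau)\notin\mathcal R$, or $\infty$ if there is none. Before $\tau$, we have $\rho(x_j)=1+\mathcal O(\eta)$.

Split $a_j$ into its conditional mean $\bar a_j\in[-1,1]$ and a centered part. Up to $\tau$, the centered parts contribute martingales of variance $\mathcal O(\delta)$ to $y_2$ and $z$. The remaining terms change $y_2$ by at most $1$ and $z$ by at most $2$. They decrease $Z$ by at most $\mathcal O(\eta)$, since their contribution to $\dot Z$ is $g(1-\bar a_j)+\mathcal O(\eta)$. An exit therefore requires one of the martingales to exceed $\frac1{32}$ in absolute value. Doob's inequality gives $\mathbb P(\tau\le N)\le C\delta$.

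Let $\hat Y$ be a smooth compactly supported function equal to $Y$ near $\mathcal R$. For $j<\tau$, Taylor's formula, (5) and (18) give
$$
\mathbb E\big[\ell+\hat Y(t_{j+1},x_{j+1})-\hat Y(t_j,x_j)\mid\text{past}\big]\ge\delta\sigma_1(1-\bar a_j)-C\delta^2\ge-C\delta^2.
$$
Sum up to $\min\{\tau,N\}$. If there is no exit, $\hat Y(1,x_N)$ is the terminal cost. All costs are nonnegative and $\hat Y$ is bounded, so the exit event loses at most $C\delta$. This proves (20).

**Step 4: The corner.** Let $\nu=\nabla_yY(t_0,x_0)$, whose first component is $\frac14+o(1)$. Along the idle path $(\chi(t),0)$, equation (18) with $a=b=0$ gives
$$\frac{d}{dt}Y+\eta\chi^2=\sigma_1-\sigma_2=\mathcal O(t-t_0).$$
Combine this with (20) and Taylor's formula in $y$. For small $s$ and $0\le t_k-t_0\le s$,
$$
\eta\int_{t_0}^{t_k}\chi^2dt+V_k^{\rm mix}(\chi(t_k),y)\ge Y_0+|\nu\cdot y|-C\big(|y|^2+s^2+\delta\big). \tag{21}
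$$
After enlarging $C$, this holds for every $y$. Indeed, the left side is nonnegative, and the right side is then negative for $|y|>\frac1{100}$.

**Step 5: The lottery.** Let $n=\lceil\theta\delta^{-2/3}\rceil$ and $s=n\delta$. During the first $n$ steps, until a kick occurs, Player 2 plays each of $\pm\sqrt n$ with probability $1/(2n)$, and $0$ otherwise. Let $\tau$ now be the index just after the kick, or $n$ if there is none. From $\tau$ on he plays nearly optimally.

A kick occurs with probability at least $1/2$. It moves $y_1$ by $\pm\delta\sqrt n\,\rho(x_k)$, where $\rho\ge1/2$, and its sign is independent of the past and of $a_k$. Therefore
$$\mathbb E|\nu\cdot y(t_\tau)|\ge c\,\delta\sqrt n.$$
Also $|y(t_\tau)|\le C\delta\sum_{k<n}\rho(x_k)(|a_k|+|b_k|)$. Minkowski's inequality and Lemma 1 give $\mathbb E|y(t_\tau)|^2\le Cs^2$.

The running cost before $t_\tau$ is at least $\eta\int_{t_0}^{t_\tau}\chi^2dt$. By (21),
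$$
V^{\rm mix}\ge Y_0+c\,\delta\sqrt n-C(n\delta)^2-C\delta\ge Y_0+\big(c\sqrt\theta-C\theta^2\big)\delta^{2/3}-C\delta.
$$
Choosing $\theta$ small and using (19) gives $V^{\rm mix}\ge V+c\,\delta^{2/3}$.

By part 4 of Lemma 1, this inequality persists, with a smaller $c$, for $0<R_1,R_2\le c\,\delta^{2/3}$. Theorems 1 and 2 hold uniformly over these weights. Since $\epsilon_{\mathrm G}=o(\delta^{2/3})$, and $\epsilon_p=o(\delta^{2/3})$ for $p>3$, the theorem follows. ∎
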